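\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\samples}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newcommand{\Eh}{\widehat{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{An Edgewise Proof of the Recovery Guarantee for Network Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso estimates a graph signal from noisy values at some of the nodes by penalizing total variation. Mara and Jung stated a bound on its error for clustered signals under a flow condition with parameters $K$ and $L$. We derive this guarantee by summing a single scalar inequality over the edges. The argument needs no auxiliary lemma and no separate estimates for the errors within and between clusters. It yields the constant $K+4K/(L-1)$ for $L>1$, as in later work of Tran, Basirian and Jung, and a star graph shows that this constant is optimal. The constant originally printed, $K+4/(L-1)$, follows for $K\le 1$ and is false for every $K>1$.
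\end{abstract}

\section{Introduction}

In semi-supervised learning over a network, the data points are the nodes of a weighted graph and their labels form a graph signal. Only some labels are observed, and these are noisy. The others can still be inferred if the signal is constant on clusters and the observed nodes are well placed.

The network Lasso \cite{Hallac} does this by minimizing an empirical error plus a multiple of the total variation (TV). Mara and Jung \cite{MaraJung}, motivated by the compatibility condition for the ordinary Lasso \cite{GeerBuhlmann}, describe well placed samples through a \emph{network compatibility condition} (NCC). It asks for flows that load each edge between clusters with $L$ times its weight, while each sampled node supplies or absorbs at most $K$. Their main result \cite[Thm.~3]{MaraJung} bounds the TV of the estimation error by a constant times the $\ell_1$ norm of the noise.

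In this paper we give a short direct proof of that result. We combine the change in TV and the flow so that every edge, within or between clusters, obeys the same inequality. Its sum over the edges gives the bound. The constant printed in \cite{MaraJung} lacks a factor $K$ in its second term, and the hypothesis $L>1$ is missing. We prove the theorem with the optimal constant, deduce the printed version for all parameters for which it is true, and give counterexamples for the others.

The theorem is stated in \cite{MaraJung} without proof. The companion paper \cite{JungTranMara}, which prints the same constant, reaches it through an intermediate compatibility inequality. The work closest to ours, and the simplest earlier proof we know, is that of Tran, Basirian and Jung \cite[Thm.~2 and Lemma~4]{TranBasirianJung}; see also \cite{JungTran}. For scalar signals they already obtain the correct constant. We borrow from them the orientation of the boundary along the error and the summation by parts. Our edge inequality is a pointwise analogue, with the same multipliers, of the robust null space estimate in \cite[Sec.~4.3]{FoucartRauhut}. That theory is applied to Lasso estimators with unsquared loss in \cite{PetersenJung}. What we add is the edgewise argument, which removes the intermediate estimates, and the extremal examples.

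{\bf Outline.} Section~\ref{sec_setup} fixes the notation. Section~\ref{sec_main} contains the NCC, the theorem, its complete proof and a comparison with the earlier proof. Section~\ref{sec_examples}, which the proof does not use, shows that the theorem cannot be improved.

\section{Problem Formulation}
\label{sec_setup}

The data graph is a finite simple undirected graph with nodes $\nodes$, edges $\edges$ and weights $W_e>0$. An orientation gives each edge $e$ a head $e^+$ and a tail $e^-$. For a graph signal $u\in\mathbb{R}^{\nodes}$ we write
\begin{equation*}
\nabla_e u:=u[e^+]-u[e^-],\qquad \TV{u}:=\sum_{e\in\edges}W_e|\nabla_e u|.
\end{equation*}
The TV does not depend on the orientation.

Let $\partition$ be a partition of $\nodes$ into clusters. Its boundary $\partial\partition$ consists of the edges whose endpoints lie in different clusters. All other edges are \emph{interior}. A signal is \emph{clustered} if it is constant on each cluster.

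\subsection{Learning Graph Signals}

An unknown clustered signal $x$ is observed on a sampling set $\samples\subseteq\nodes$ through the labels $y_i=x[i]+\varepsilon[i]$. The empirical error of a signal $u$ and the total noise are
\begin{equation*}
\Eh(u):=\sum_{i\in\samples}|u[i]-y_i|,\qquad \eta:=\sum_{i\in\samples}|\varepsilon[i]|=\Eh(x).
\end{equation*}
The network Lasso with parameter $\lambda>0$ returns any
\begin{equation}
\label{eq_lasso}
\hat x\in\argmin_{u\in\mathbb{R}^{\nodes}}\ \Eh(u)+\lambda\TV{u}.
\end{equation}

\section{Network Compatibility Condition}
\label{sec_main}

We first recall the hypothesis of \cite{MaraJung}.

\begin{definition}
A flow on the oriented data graph is a map $h:\edges\to[0,\infty)$. Its demand at a node $i$ is the net inflow
\begin{equation}
\label{eq_demand}
d[i]:=\sum_{e:\,e^+=i}h[e]-\sum_{e:\,e^-=i}h[e].
\end{equation}
\end{definition}

\begin{definition}
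\label{def_ncc}
The pair $(\samples,\partition)$ satisfies the NCC with parameters $K,L>0$ if every orientation of $\partial\partition$ extends to an orientation of $\edges$ that carries a flow with
\begin{itemize}
\item $h[e]=LW_e$ on boundary edges,
\item $h[e]\le W_e$ on interior edges,
\item $|d[i]|\le K$ for $i\in\samples$, and $d[i]=0$ for $i\notin\samples$.
\end{itemize}
\end{definition}

One also says that $\samples$ \emph{resolves} $\partition$. Read literally, \cite{MaraJung} imposes $h[e]\le W_e$ on the boundary as well, which for $L>1$ would forbid all boundary edges. Definition~\ref{def_ncc} is the intended condition, as the example with $L=4$ in \cite{MaraJung} and the explicit wording in \cite{JungTranMara} show. It is also the weaker hypothesis, so the theorem below covers both readings.

\begin{theorem}
\label{thm_main}
Let $x$ be clustered, and let $(\samples,\partition)$ satisfy the NCC with $K>0$ and $L>1$. Then every solution $\hat x$ of \eqref{eq_lasso} with $\lambda=1/K$ obeys
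\begin{equation}
\label{eq_main}
\TV{\hat x-x}\le K\,\frac{L+3}{L-1}\,\eta=\Big(K+\frac{4K}{L-1}\Big)\eta .
\end{equation}
\end{theorem}

\begin{proof}
Let $z:=\hat x-x$. Orient the boundary edges so that $\nabla_e z\ge0$, and take the flow $h$ given by the NCC. Every edge satisfies
\begin{multline}
\label{eq_edge}
(L-1)W_e|\nabla_e z|\\
\le (L+1)\underbrace{W_e\big(|\nabla_e\hat x|-|\nabla_e x|\big)}_{P}+2\underbrace{h[e]\nabla_e z}_{Q}.
\end{multline}
Indeed, put $t:=W_e|\nabla_e z|$. On an interior edge $\nabla_e x=0$, so $P=t$, and $Q\ge-t$. On a boundary edge $P\ge-t$ and $Q=Lt$. In both cases $(L+1)P+2Q\ge(L-1)t$.

Now sum \eqref{eq_edge} over all edges. The terms $P$ add up to $\TV{\hat x}-\TV{x}$, which is at most $K(\eta-\Eh(\hat x))$ because $\hat x$ does at least as well as $x$ in \eqref{eq_lasso}. By \eqref{eq_demand}, the terms $Q$ add up to $\sum_{i\in\samples}d[i]z[i]$, which is at most $K(\eta+\Eh(\hat x))$ because $z[i]=\varepsilon[i]+(\hat x[i]-y_i)$ on $\samples$. Hence, as $L+1>2$,
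\begin{align*}
\frac{L-1}{K}\TV{z}&\le(L+1)\big(\eta-\Eh(\hat x)\big)+2\big(\eta+\Eh(\hat x)\big)\\
&\le(L+3)\,\eta.\qedhere
\end{align*}
\end{proof}

The multipliers in \eqref{eq_edge} need not be guessed. For $\alpha,\beta\ge0$, the combination $\alpha P+\beta Q$ is at least $(\alpha-\beta)t$ on an interior edge and at least $(L\beta-\alpha)t$ on a boundary edge. The two coefficients agree when $2\alpha=(L+1)\beta$.

For comparison, let $B$ and $I$ be the boundary and interior parts of $\TV{z}$, and let $Z:=\sum_{i\in\samples}|z[i]|$. For scalar signals, the proof in \cite{TranBasirianJung} establishes in turn
\begin{enumerate}
\item the compatibility lemma $LB\le KZ+I$;
\item the inequality $K\Eh(\hat x)+I\le K\eta+B$;
\item two consequences of step 2, namely $I\le K\eta+B$ and $KZ+I\le 2K\eta+B$;
\item the boundary estimate $(L-1)B\le2K\eta$, from step 1 and the second consequence;
\item the bound on $I+B$, by substituting step 4 back into the first consequence.
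\end{enumerate}
Our proof starts from the same elementary facts but passes through none of the estimates in steps 1--4. The partition plays no role after \eqref{eq_edge}, the optimality of $\hat x$ enters once, and nothing is substituted back.

The bound printed in \cite[Thm.~3]{MaraJung}, for all $K,L>0$, is
\begin{equation}
\label{eq_printed}
\TV{\hat x-x}\le\Big(K+\frac{4}{L-1}\Big)\eta .
\end{equation}

\begin{corollary}
\label{cor_printed}
In the setting of Theorem~\ref{thm_main}, the bound \eqref{eq_printed} holds if $K\le1$. It holds for every $K>0$ if the NCC is read literally, with $h[e]\le W_e$ on all edges.
\end{corollary}

\begin{proof}
For $K\le1$, \eqref{eq_main} implies \eqref{eq_printed}. In the literal reading, $L>1$ forces $\partial\partition=\emptyset$. The zero flow then verifies the NCC for every $L$, and letting $L\to\infty$ in \eqref{eq_main} gives $\TV{\hat x-x}\le K\eta$.
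\end{proof}

\section{Extremal Examples}
\label{sec_examples}

We now show that \eqref{eq_main} is attained, and that Corollary~\ref{cor_printed} covers all parameters for which \eqref{eq_printed} is valid.

Take reals $a,b>0$ and integers $p,q\ge1$. Form a star whose centre $v$ is joined to $p$ \emph{outer} leaves by edges of weight $b/p$ and to $q$ \emph{inner} leaves by edges of weight $a/q$. The outer leaves form one cluster, on which $x=1$. The centre and the inner leaves form the other, on which $x=0$. All nodes are sampled, and the only wrong label is $y_v=1$. Thus $\eta=1$ and $\TV{y-x}=a+b$.

\begin{lemma}
\label{lem_star}
Let $K,L>0$ satisfy
\begin{equation*}
\max\Big\{\frac aq,\frac bp,\frac{Lb}{p}\Big\}\le K,\quad Lb\le K+a,\quad a\le K+b.
\end{equation*}
Then the star satisfies the NCC with parameters $K,L$, and $\hat x=y$ solves \eqref{eq_lasso} with $\lambda=1/K$.
\end{lemma}

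\begin{proof}
Orient the boundary edges arbitrarily and put flow $Lb/p$ on each. The resulting net inflow $s$ at $v$ satisfies $|s|\le Lb\le K+a$. Send the signed amount $(a/q)\,s/(K+a)$ from $v$ to each inner leaf, orienting these edges according to the sign of $s$. This respects their capacities $a/q$. The demand at $v$ is $Ks/(K+a)$, and the demands at the leaves have magnitude at most $\max\{Lb/p,a/q\}$. All are at most $K$ in magnitude, so the NCC holds.

Next, let $u$ be any signal. A leaf $i$ has an edge of weight $w\le K$, so
\begin{equation*}
K|u[i]-y_i|+w|u[i]-u[v]|\ge w|u[v]-y_i|.
\end{equation*}
Summing over the leaves and adding $K|u[v]-1|$ gives
\begin{equation*}
K\Eh(u)+\TV{u}\ge(K+b)\,|u[v]-1|+a\,|u[v]|\ge a.
\end{equation*}
The signal $u=y$ attains the value $a$, so it is a minimizer.
\end{proof}

We apply Lemma~\ref{lem_star} three times.

\emph{The constant is optimal.} Given $K>0$ and $L>1$, choose $b=2K/(L-1)$, $a=K+b$, and $p,q$ large. Then $Lb=K+a$, and the error is $a+b=K+4K/(L-1)$. So \eqref{eq_main} holds with equality, and \eqref{eq_printed} fails whenever $K>1$.

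\emph{Unit weights do not rescue \eqref{eq_printed}.} Take $K=L=4$, the values in the example of \cite{MaraJung}, with $a=q=4$ and $b=p=2$. This is an unweighted star on seven nodes. The error is $6$, whereas \eqref{eq_printed} allows only $16/3$.

\emph{The hypothesis $L>1$ is necessary.} Given $K>0$ and $0<L\le1$, choose any $a=b>0$ and $p,q$ large. The error $2a$ is arbitrarily large although $\eta=1$, so no finite constant depending only on $K$ and $L$ can work. Here $h[e]\le W_e$ holds on all edges, so this applies to the literal reading too.

Sampling every node is inessential. Any number of unsampled pendant nodes can be attached to an inner leaf, within its cluster. Extending $x$, $\hat x$ and the flows by zero preserves all the conclusions.

\section{Conclusions}

The recovery guarantee for network Lasso under the NCC follows by summing the single inequality \eqref{eq_edge} over the edges. For $L>1$ the resulting constant $K(L+3)/(L-1)$ is exactly the worst-case ratio of TV error to total noise, and for $L\le1$ this ratio is unbounded.

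\begin{thebibliography}{9}

\bibitem{Hallac}
D.~Hallac, J.~Leskovec, and S.~Boyd, ``Network Lasso: Clustering and optimization in large graphs,'' in \emph{Proc. ACM SIGKDD}, 2015. arXiv:1507.00280.

\bibitem{MaraJung}
A.~Mara and A.~Jung, ``Recovery conditions and sampling strategies for network Lasso,'' arXiv:1709.01402, 2017.

\bibitem{GeerBuhlmann}
S.~van de Geer and P.~B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electron. J. Stat.}, vol.~3, pp.~1360--1392, 2009.

\bibitem{JungTranMara}
A.~Jung, N.~Tran, and A.~Mara, ``When is network Lasso accurate?'' \emph{Front. Appl. Math. Stat.}, vol.~3, doi:10.3389/fams.2017.00028. arXiv:1704.02107.

\bibitem{TranBasirianJung}
N.~Tran, S.~Basirian, and A.~Jung, ``When is network Lasso accurate: The vector case,'' arXiv:1710.03942, 2017.

\bibitem{JungTran}
A.~Jung and N.~Tran, ``Localized linear regression in networked data,'' arXiv:1903.11178, 2019.

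\bibitem{FoucartRauhut}
S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{PetersenJung}
H.~B. Petersen and P.~Jung, ``Robust instance-optimal recovery of sparse signals at unknown noise levels,'' arXiv:2008.08385, 2020.

\end{thebibliography}
\end{document}
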